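# A Short Proof of the Regret Bound for Online Convex Optimization with Energy Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Asgari and Neely that an energy harvesting controller can achieve $O(\sqrt{T\log n})$ regret with a battery of capacity $O(\sqrt T)$. The algorithm is unchanged and no constant is enlarged. In the worst case, the spending rate and the battery deficit move like a discrete harmonic oscillator. Its conserved quadratic form controls the battery in a few lines, replacing an auxiliary algorithm and a four-case induction. The regret bound then follows from squaring the update rule and applying the standard estimate for exponential weights. The capacity printed in the original theorem is smaller than the one its proof supports. One additional lemma shows that the theorem also holds as printed.

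**Key Words:** Online learning; energy harvesting; Lyapunov drift; quadratic invariant

## 1 INTRODUCTION

Consider a controller that must split a random supply of energy among $n$ uses before it learns what each use is worth. Unspent energy is kept in a finite battery. Asgari and Neely [1] designed an algorithm for this problem that chooses the total expenditure (the *amplitude*) by gradient descent and its division (the *direction*) by exponential weights. Their main result [1, Theorem 5.3] bounds the regret over $T$ slots.

The difficulty is that gradient descent may request more energy than is available. When the request is cut back, the usual projection inequality can fail. The proof in [1] excludes this event by studying a second algorithm whose battery may go negative. It establishes an affine inequality with a free parameter by a four-case induction, deduces that the two algorithms coincide, and then optimizes the parameter. This paper works with the actual algorithm and uses a quadratic invariant that has no free parameter.

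### 1.1 Related work

The closest work is [1], which supplies the model, the algorithm, the amplitude-direction decomposition, and the theorem. Its proof appears to be the only one in the literature. It builds on Yu and Neely [9], who combined online gradient descent [10] with Lyapunov drift [8] and bounded the energy queue deterministically. The potential in Section 5.2 and the treatment of random arrivals follow [1, 9]. Section 5.1 is the textbook analysis of exponential weights [5]. Recent work on storage control [2, 3] concerns a different model, with leaking storage and adversarial arrivals.

The quadratic form in Section 4 is classical: it is the modified energy that the symplectic Euler method conserves for a harmonic oscillator [6]. Bailey, Gidel, and Piliouras [4] used it for alternating gradient descent-ascent in unconstrained games. Nan et al. [7] studied its decay under projection. Here it is applied to the battery, where the dynamics hold only as inequalities.

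### 1.2 Contributions

- Lemma 4.1 replaces the battery analysis of [1]. It implies the relaxation theorem [1, Theorem 4.2] and allows a smaller capacity.
- The regret analysis needs no Bregman divergence, pushback lemma, or Pinsker inequality. The only outside result used is Hoeffding's lemma.
- The regret bound is proved for every capacity at least as large as the one printed in [1, Eq. (33)]. That formula loses a factor of 2 in one term, and at the printed value the energy constraint can bind (Section 4.3). Section 5.3 handles this situation. **For the capacities that the proof in [1] covers, Section 5.3 can be skipped.**

## 2 PROBLEM FORMULATION

Decisions belong to the set

$$\mathcal X=\Big\{x\in[0,\infty)^n: A_{min}\le \textstyle\sum_i x(i)\le A_{max}\Big\}.$$

On slot $t\in\{1,\dots,T\}$ the controller sees an energy arrival $E_t$. It picks $X_t\in\mathcal X$ with total $A_t=\sum_iX_t(i)\le B_{t-1}+E_t$. A continuous convex function $L_t:\mathcal X\to\mathbb R$ is then revealed, and the loss is $L_t(X_t)$. The battery has capacity $B_{max}\geq 0$, starts at $B_0=0$, and obeys

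$$B_t=\min\{B_{t-1}-A_t+E_t,\ B_{max}\}.\tag{1}$$

### 2.1 Assumptions

The arrivals are i.i.d. in $[E_{min},E_{max}]$ with mean $\overline E$, and $0\le A_{min}\le E_{min}<A_{max}$. Losses may be chosen adversarially from the past. As in [1], they do not anticipate arrivals, so $E_{t+1}$ is independent of $B_t$. The subgradient $\ell_t=\nabla L_t(X_t)$ satisfies $\|\ell_t\|_\infty\le G$.

### 2.2 Regret and constants

Let $A^*_{max}=\min\{A_{max},\overline E\}$, and let $\mathcal A$ be the set of points of $\mathcal X$ with total at most $A^*_{max}$. Define

$$Regret(T)=\mathbb E\Big[\sum_{t=1}^TL_t(X_t)-\inf_{X^*\in\mathcal A}\sum_{t=1}^TL_t(X^*)\Big].$$

The following constants are used throughout:

$$U=A_{max}-E_{min},\qquad d=E_{min}-A_{min},\qquad W=U+d,\qquad C=\max\{(E_{max}-A_{min})^2,\ U^2\}.$$

In particular, $(A_t-E_t)^2\le C$.

## 3 ALGORITHM

### 3.1 Algorithm specification

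Fix $\eta,\theta,\lambda>0$. Algorithm 1 of [1] plays $X_t=A_tP_t$, starting from $A_1=A_{min}$ and $P_1=[\frac1n,\dots,\frac1n]$. Write

$$Q_t=B_{max}-B_t,\qquad g_t=\ell_t^\top P_t,\qquad z_t=A_t-\theta Q_t-\eta g_t.$$

The updates are

$$P_{t+1}(i)=\frac{P_t(i)e^{-\lambda\ell_t(i)}}{Z_t},\qquad Z_t=\sum_jP_t(j)e^{-\lambda\ell_t(j)},\tag{2}$$

$$A_{t+1}=\max\big\{A_{min},\ \min\{z_t,\ A_{max},\ B_t+E_{t+1}\}\big\}.\tag{3}$$

Note that $|g_t|\le G$ and $0\le Q_t\le B_{max}$. Slot $T+1$ is never played, so for the analysis we set $E_{T+1}=\overline E$ and define $A_{T+1},B_{T+1}$ by (3) and (1).

Let $\delta_t=z_t-A_{t+1}$. Call update $t$ *short* if $B_t+E_{t+1}<\min\{z_t,A_{max}\}$. If it is not short, then $A_{t+1}$ is the projection of $z_t$ onto the fixed interval $[A_{min},A_{max}]$.

### 3.2 Intuition

Suppose that arrivals stay at $E_{min}$, that $g_t=-G$, and that no clipping occurs. After a shift of origin, the amplitude $v$ and the deficit $q$ evolve by

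$$v'=v-\theta q,\qquad q'=q+v'.$$

This map preserves $v^2+\theta q(q-v)$. For small $\theta$, an orbit through $(v,q)=(U,0)$ therefore stays on an ellipse on which $q$ reaches only about $U/\sqrt\theta$. The next section proves such a bound for all arrivals and losses.

## 4 RELAXATION THEOREM

### 4.1 The invariant

Define

$$M=B_{max}-\frac{\eta G}{\theta},\qquad v_t=A_t-E_{min},\qquad q_t=M-B_t,\qquad x_t=v_t-\theta q_t.$$

Then $v_t\le U$, and $g_t\ge-G$ gives $z_t-E_{min}\le x_t$. Since $A_{min}\le E_{min}\le E_{t+1}$ and $M\le B_{max}$, the updates (3) and (1) imply

$$v_{t+1}\le\max\{x_t,0\},\qquad q_{t+1}\le\max\{q_t+v_{t+1},0\}.\tag{4}$$

The invariant has two equal forms:

$$F_t=v_t^2+\theta q_t(q_t-v_t)=x_t^2+\theta(q_t+x_t)q_t.$$

**Lemma 4.1.** *If $v_t>0$ and $q_t>0$, then $F_t\le U^2$.*

*Proof.* Use induction. The claim is vacuous for $t=1$ because $v_1\le0$. Suppose $v_{t+1},q_{t+1}>0$. If $q_{t+1}\le v_{t+1}$, then $F_{t+1}\le v_{t+1}^2\le U^2$. Otherwise (4) gives $0<v_{t+1}\le x_t$ and $0<q_{t+1}-v_{t+1}\le q_t$. Hence $q_t$ and $v_t=x_t+\theta q_t$ are positive, and

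$$F_{t+1}=v_{t+1}^2+\theta q_{t+1}(q_{t+1}-v_{t+1})\le x_t^2+\theta(q_t+x_t)q_t=F_t\le U^2.\qquad\square$$

### 4.2 Excluding short updates

Suppose $M\ge U$ and update $t$ is short. Then $A_{t+1}=B_t+E_{t+1}$, so $B_t<U$ and $0<\delta_t\le x_t-B_t$. It follows that $q_t>0$ and $0<x_t<v_t\le U$. Every $y\in[M,M+\delta_t]$ therefore satisfies $x_t\le y\le q_t+x_t$, and Lemma 4.1 gives

$$x_t^2+\theta y(y-x_t)\le U^2\qquad\forall y\in[M,M+\delta_t].\tag{5}$$

**Theorem 4.2.** *Let $\tau=\min\{\theta,2\}$. If $M\ge U/\sqrt{\tau-\tau^2/4}$, then no update is short.*

*Proof.* We have $M\ge U$ because $\tau-\tau^2/4\le1$. If update $t$ were short, then (5) with $y=M+\delta_t>M$ would give the contradiction

$$U^2\ge x_t^2+\tau y(y-x_t)=(x_t-\tau y/2)^2+(\tau-\tau^2/4)y^2>U^2.\qquad\square$$

### 4.3 Sizing $B_{max}$

The capacities in [1, Eq. (24)] have $M=a/\theta+UW/a-d$ for some $a\in(0,U]$. Each satisfies

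$$M\ge a/\theta+U^2/a\ge\max\{2U/\sqrt\theta,\ U\},$$

so Theorem 4.2 applies to all of them.

Put $N=\sqrt{UW/\theta}$. When $\theta\le U/W$, minimizing over $a$ gives $M=2N-d$. However, the minimum is printed in [1, Eq. (33)] as $M=N-d$, and the main theorem of [1] is stated with this smaller value.

Short updates can occur at the printed value. Take $n=1$, $L_t(x)=-x$, $A_{min}=E_{min}=0$, $A_{max}=G=1$, and $\eta=\theta=\frac14$. The printed capacity is $B_{max}=3$. Let five arrivals of size 3 be followed by four of size 0. For $t=5,6,7,8$ the pairs $(A_t,B_t)$ are

$$(1,3),\quad(1,2),\quad(1,1),\quad(\tfrac34,\tfrac14).$$

The next request is $z_8=\frac5{16}$, but only $\frac14$ is available.

## 5 REGRET ANALYSIS

Fix a sample path and any $X^*\in\mathcal A$. Write $X^*=A^*P^*$, where $A_{min}\le A^*\le A^*_{max}$ and $P^*$ is a probability vector. By convexity,

$$L_t(X_t)-L_t(X^*)\le\ell_t^\top(A_tP_t-A^*P^*)=A^*(g_t-\ell_t^\top P^*)+g_t(A_t-A^*).\tag{6}$$

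### 5.1 Part 1: Direction

**Lemma 5.1.** $\displaystyle\sum_{t=1}^T(g_t-\ell_t^\top P^*)\le\frac{\log n}\lambda+\frac{\lambda G^2T}2.$

*Proof.* Hoeffding's lemma [5, Lemma A.1] states that $\log\mathbb E[e^{sY}]\le s\,\mathbb E[Y]+s^2G^2/2$ for every real $s$ and every random variable $Y\in[-G,G]$. Thus $\log Z_t\le-\lambda g_t+\lambda^2G^2/2$. Iterating (2) gives, for each $i$,

$$0\ge\log P_{T+1}(i)\ge-\log n+\lambda\sum_{t=1}^T(g_t-\ell_t(i))-\frac{\lambda^2G^2T}2.$$

Average over $i$ with weights $P^*(i)$. $\square$

### 5.2 Part 2: Amplitude

Define the potential $\Phi_t=(A_t-A^*)^2+\theta Q_t^2$ and the remainder

$$R_t=2\delta_t(A^*-A_{t+1})-(\theta Q_t+\delta_t)^2-\theta\big[C-(A_{t+1}-E_{t+1})^2\big].$$

**Lemma 5.2.** *For $1\le t\le T$,*

$$2\eta g_t(A_t-A^*)\le\Phi_t-\Phi_{t+1}+\eta^2G^2+\theta C+2\theta Q_t(\overline E-E_{t+1})+R_t.$$

*If update $t$ is not short, then $R_t\le0$.*

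*Proof.* The definition of $\delta_t$ and the battery update (1) give

$$\begin{aligned}\big((A_{t+1}-A^*)+(\theta Q_t+\delta_t)\big)^2&=\big((A_t-A^*)-\eta g_t\big)^2,\\ \theta Q_{t+1}^2&\le\theta\big(Q_t+(A_{t+1}-E_{t+1})\big)^2.\end{aligned}$$

Expand and add. The terms $2\theta Q_tA_{t+1}$ cancel, and the inequality follows from $g_t^2\le G^2$ and $Q_tA^*\le Q_t\overline E$.

If update $t$ is not short, then $A_{t+1}$ is the projection of $z_t$ onto an interval containing $A^*$. Hence $R_t\le2\delta_t(A^*-A_{t+1})\le0$. $\square$

Under the hypothesis of Theorem 4.2, every $R_t$ is nonpositive, and the proof concludes in Section 5.4.

### 5.3 The printed capacity

At the printed capacity, a short update may have a positive remainder. That remainder is offset on the very next update.

**Lemma 5.3.** *If $M\ge N-d$, then $\sum_{t=1}^TR_t\le0$.*

*Proof.* It suffices to show that $R_t>0$ implies $t<T$ and $R_t+R_{t+1}\le0$. Such pairs are disjoint, since their second terms are negative.

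Suppose $R_t>0$, and put $b=B_t$ and $k=A^*-A_{t+1}$. By Lemma 5.2, update $t$ is short. Thus $\delta_t>0$, $A_{t+1}=b+E_{t+1}$, and $B_{t+1}=0$. Also $k>0$, since $R_t\le 2\delta_tk$. This forces $t<T$, because $E_{T+1}=\overline E\ge A^*$.

We have $k\le U$, $\;k+b+d\le A^*-A_{min}\le\sqrt C$, and $W=U+d\le2\sqrt C$. Therefore

$$C-b^2\ge2k(b+d),\qquad C-b^2\ge k\sqrt C\ge kW/2.\tag{7}$$

*Step 1: $\theta$ must be small.* We have

$$0<R_t\overset{(a)}\le k^2-2\theta kQ_t-2\theta k(b+d)\overset{(b)}\le k(U-2\theta N),$$

where (a) uses $(\theta Q_t+\delta_t-k)^2\ge0$ and (7); (b) uses $k\le U$ and $Q_t+b=B_{max}\ge N-d$. Hence $2\theta N<U$. Since $\theta N^2=UW$, it follows that $N>2W$, $\theta<1$, and $M>U$. In particular, (5) applies and $0<x_t\le U$.

*Step 2: The next update.* Let $p=\max\{A_{min}-z_{t+1},0\}$ and $\epsilon=\delta_t-p$. Step 3 shows that $\epsilon\le\theta W/4$. Together with (7), this gives

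$$0<R_t\le2(p+\epsilon)k-\theta kW/2\le2pk.$$

So $p>0$, which means $A_{t+2}=A_{min}$ and $\delta_{t+1}=-p$. Then, as required,

$$R_{t+1}\le-2p(A^*-A_{min})\le-2pk\le -R_t.$$

*Step 3: The bound on $\epsilon$.* Assume $\epsilon>0$ and put $y=M+\epsilon\in[M,M+\delta_t]$. Since $B_{t+1}=0$, we have $z_{t+1}\le A_{t+1}-\theta M$, and so

$$\epsilon\le\delta_t+z_{t+1}-A_{min}\le z_t-\theta M-A_{min}\le x_t+d-\theta M.$$

Because $\theta<1$, this gives $\theta y-x_t\le d$. By (5),

$$\theta y^2\le U^2+x_t(\theta y-x_t)\le U^2+Ud=\theta N^2.$$

Thus $0\le N-y\le d-\epsilon$, and

$$U^2+U\epsilon\overset{(a)}\le\theta N^2-2\theta N(N-y)\overset{(b)}\le\theta y^2\overset{(c)}\le U^2+\frac{\theta^2N^2}4=U^2+\frac{\theta UW}4,$$

where (a) uses $2\theta N(N-y)\le U(d-\epsilon)$; (b) uses $(N-y)^2\ge0$; (c) uses (5), $x_t(\theta y-x_t)\le\theta^2y^2/4$, and $y\le N$. Hence $\epsilon\le\theta W/4$. $\square$

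### 5.4 Summing the two parts

**Theorem 5.4.** *Let $\eta,\theta,\lambda>0$, and suppose the battery capacity satisfies*

$$B_{max}\ge\frac\eta\theta G+\frac{\sqrt{(A_{max}-E_{min})(A_{max}-A_{min})}}{\sqrt\theta}-E_{min}+A_{min}.\tag{8}$$

*Then the algorithm (2)-(3) has*

$$Regret(T)\le(\eta+\lambda A^*_{max})\frac{G^2T}2+\frac{(A^*_{max}-A_{min})^2}{2\eta}+\frac{A^*_{max}\log n}\lambda+\frac\theta{2\eta}\big(TC+B_{max}^2\big).\tag{9}$$

*Proof.* Condition (8) says $M\ge N-d$, so $\sum_tR_t\le0$ by Lemma 5.3. (For the capacities of Theorem 4.2, Lemma 5.2 already gives this.) Sum (6) over $t$ and apply Lemmas 5.1 and 5.2. The potential telescopes, with $\Phi_{T+1}\ge0$ and $\Phi_1\le(A^*_{max}-A_{min})^2+\theta B_{max}^2$. Writing $K$ for the right side of (9), we obtain

$$\sum_{t=1}^T\big(L_t(X_t)-L_t(X^*)\big)\le K+\frac\theta\eta\sum_{t=1}^TQ_t(\overline E-E_{t+1}).$$

This holds on every sample path, and the right side does not involve $X^*$. Take the supremum over $X^*\in\mathcal A$ and then the expectation. For $t<T$, the term $Q_t(\overline E-E_{t+1})$ has mean zero by independence. For $t=T$, it is zero by definition. $\square$

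Taking equality in (8) gives [1, Theorem 5.3], with its term $\theta B_{max}^2/\eta$ halved. The capacity with the factor of 2 restored also satisfies (8).

### 5.5 Choosing the parameters

For $n\ge2$, take

$$\lambda=\sqrt{\frac{2\log n}{G^2T}},\qquad\eta=\frac W{G\sqrt T},\qquad\theta=\frac1T,\qquad B_{max}=2W\sqrt T.$$

Condition (8) holds because $U\le W$, and (9) gives

$$Regret(T)\le G\sqrt T\Big(A^*_{max}\sqrt{2\log n}+3W+\frac C{2W}\Big).$$

## 6 CONCLUSION

This paper reproves the regret bound of Asgari and Neely with a quadratic invariant as the only tool for keeping the battery charged. The invariant shows that the energy constraint never binds at the capacities their proof supports. It also limits the shortfall at the smaller capacity they printed, so their theorem holds there as well.

## REFERENCES

[1] K. Asgari and M. J. Neely. 2020. Bregman-style online convex optimization with energy harvesting constraints. *Proc. ACM Meas. Anal. Comput. Syst.* 4, 3, Article 52.

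[2] K. Asgari and M. J. Neely. 2026. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690.

[3] K. Asgari. 2026. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.

[4] J. P. Bailey, G. Gidel, and G. Piliouras. 2020. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *Conference on Learning Theory*. arXiv:1907.04392.

[5] N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[6] E. Hairer, C. Lubich, and G. Wanner. 2006. *Geometric Numerical Integration* (2nd ed.). Springer.

[7] T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer. 2025. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855.

[8] M. J. Neely. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

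[9] H. Yu and M. J. Neely. 2019. Learning-aided optimization for energy-harvesting devices with outdated state information. *IEEE/ACM Transactions on Networking* 27, 4, 1501–1514.

[10] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*. 928–936.
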